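# Anchor-wise Fusion: The Polynomial-Time Minimax Rate for Vector-Valued Piecewise-Constant Signals on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a $q$-dimensional parameter at each of the $n$ vertices of a graph, when the parameters take $K$ distinct values and change across edges of total weight $s$. The minimax risk is $Kq+s$ up to a logarithm. Fan and Guan attained it in polynomial time for $q=1$ and left multidimensional parameters open. We introduce **AnchorFuse**, a linear-programming estimator that needs no discretization. On every connected graph, it runs in time $n^{O(D)}\mathrm{poly}(q)$ and satisfies an oracle inequality with penalty $Kq+s(\sqrt{q\log n/D}+\log n)$. Under the bipartite planted clique conjecture, we determine the polynomial-time minimax risk on every connected graph. Up to logarithms, it is
$$Kq+s+\sqrt q\,\min\{s,K\sqrt n\}$$
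whenever $s\le\sqrt{Knq}$ or $K$ is bounded. The gap between the two risks persists for two connected regions in a planar graph of degree three. On the square grid, an unconditional lower bound for degree-$D$ polynomials matches the term $s\sqrt{q/D}$.

**Keywords:** Graph denoising, Networked learning, Fusion regularization, Computational–statistical gaps

## 1. Introduction

Many learning problems attach a vector to every vertex of a network, such as a local model to each client or a spectrum to each pixel. Neighbors often share the same vector, but the groups are unknown. An ideal estimator pays the dimension $q$ once per group, and only a logarithm for each edge between groups. It has been open whether an efficient estimator can do this.

For scalar signals, Fan and Guan (2018) showed that it can. They approximately minimize an $\ell_0$ fusion objective by searching over a grid of candidate values. In dimension $q$ this grid is exponentially large, and they raise multidimensional parameters and non-discretized algorithms as open directions. The direct polynomial-time extensions of scalar methods pay $q$ for every cut edge.

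We show that the efficient price of a cut edge is $\sqrt q$. Our estimator replaces candidate values by *anchors*, which are sets of vertices with short descriptions. It selects anchors through a sparse fusion penalty on the rows of a membership matrix.

**Challenge.** An anchor is usually too small to estimate the vector it represents, so its empirical mean cannot serve as a candidate value. We use anchors only to compare vertices, through unbiased estimates of squared distances. These costs can be negative, and their fluctuations can exceed the target risk. A multiplicative approximation guarantee for the empirical objective is therefore of no use. We control the noise uniformly over fractional solutions, and then analyze the rounding in terms of the true signal.

**Our Contributions.**

1. **An oracle inequality on every graph.** AnchorFuse needs no separation between values, no lower bound on group sizes, and no knowledge of $K$ or $s$. More running time lowers its price per edge from about $\sqrt q$ to $\log n$ (Theorem 1).
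2. **The polynomial-time minimax rate.** A spectral variant and a reduction from bipartite planted clique give matching bounds that do not depend on the graph (Theorem 2).
3. **Hardness for connected regions.** The gap remains when the signal has only two regions and both are connected (Theorem 3).

### 1.1 Related Work and Our Distinctions

**Fusion on graphs.** Convex vector fusion is known as the network lasso (Hallac et al. 2015). Recent work studies generalized total variation in large dimension (Schnoor et al. 2026) and pairwise fusion across tasks (Li and Li 2026). Our benchmark, and our use of effective resistances, come from Fan and Guan (2018). The reduction of a graph to a path through a spanning tree is due to Herbster et al. (2008), Cesa-Bianchi et al. (2013) and Padilla et al. (2018). We also use the rounding of Kleinberg and Tardos (2002), label costs as in Delong et al. (2012), and the filtering of Shmoys et al. (1997).

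**Computational gaps.** Distances can be tested at scale $\sqrt q$, although means can be estimated only at scale $q$. Marienwald et al. (2021) exploit this for multitask averaging. Even et al. (2024) and Carpentier and Verzelen (2026) prove low-degree lower bounds for clustering separated Gaussian mixtures. Ding et al. (2024) obtain a time–signal tradeoff for sparse PCA by enumerating small supports, and anchors play a similar role here. Our grid instance adapts the unpredictable paths of Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for scalar detection.

The present work joins these two lines. It treats arbitrary signals on arbitrary graphs and separates the price of a value from the price of an edge.

## 2. Problem Formulation

### 2.1 Model

Let $G=(V,E)$ be connected, with $n\ge3$ vertices, and put $L=\log n$. We observe
$$Y=\theta+\xi\in\mathbb R^{n\times q},$$
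where $\xi$ has independent standard normal entries. Any known noise level reduces to this case by scaling. The risk of an estimator is $\mathbb E\|\hat\theta-\theta\|^2$, in Frobenius norm.

Let $w_e$ be the effective resistance of the edge $e$. By Kirchhoff's theorem, $w_e$ is the probability that $e$ belongs to a uniform spanning tree. Thus $w_e\le1$ and $\sum_ew_e=n-1$. For $\mu\in\mathbb R^{n\times q}$, define
$$K(\mu)=\#\{\mu_v:v\in V\},\qquad s(\mu)=\sum_{uv\in E}w_{uv}\mathbf 1\{\mu_u\ne\mu_v\},$$
and let $\Theta(K,s)=\{\mu:K(\mu)\le K,\ s(\mu)\le s\}$. Our upper bounds remain valid if $K$ counts connected regions and $s$ counts cut edges, since these counts can only be larger.

### 2.2 Background on Fusion for Vector-Valued Signals

**Entry-wise fusion.** Applying the estimator of Fan and Guan to each column gives risk $O(qsL)$. This locates the same boundary $q$ times.

**Vector-wise fusion.** Ordering the vertices along a spanning tree and running penalized change-point estimation gives $O(s(q+L))$. This locates the boundary once, but estimates a new vector on each segment.

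**Anchor-wise fusion.** Our method decides which segments belong together before it estimates any vector. For example, take $K=2$ and $s=q\le\sqrt n$, and ignore logarithms. The two bounds above are $q^2$, and the minimax risk is $q$. AnchorFuse achieves $q^{3/2}$ in polynomial time, and Theorem 2 shows that this is conditionally optimal.

## 3. Anchor-wise Fusion Analysis: The AnchorFuse Algorithm

**Notation.** For $A\subseteq V$, we write $\bar Y_A$ and $\bar\theta_A$ for averages of rows over $A$. For a partition $\mathcal P$, the projection $\Pi_{\mathcal P}$ replaces each row by the average over its part. The symbols $\lesssim$ and $\asymp$ hide absolute constants, except that constants in asymptotic statements may depend on the sequence considered. Fix an integer $1\le D\le\lceil q/L\rceil$ and set
$$\tau=\sqrt{qDL}+DL,\qquad \lambda=\tau/D,\qquad \kappa=\sqrt{qL}+L\le\tau/\sqrt D .$$

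We use Gaussian cloning. Stack $Y$ with $r-1$ independent noise matrices, and apply an $r\times r$ orthogonal matrix whose first column has all entries $r^{-1/2}$. This yields $r$ independent observations of $\theta/\sqrt r$ with unit noise. At a constant-factor cost in risk, we may therefore assume four independent copies $Y^a=\theta+\xi^a$, $a=1,\dots,4$.

### 3.1 Problem reformulation

Draw a uniform spanning tree, and number the vertices $1,\dots,n$ in depth-first order. Let $J(\mu)=\#\{v:\mu_v\ne\mu_{v+1}\}$. The depth-first tour crosses each tree edge twice, so
$$\mathbb EJ(\mu)\le2s(\mu).\tag{1}$$

An *anchor* is a nonempty union of at most $D$ intervals in this order. The family $\mathcal A$ of anchors has at most $n^{2D}$ members. The cost of assigning $v$ to $A$ is
$$c_{Av}=\langle Y^1_v-\bar Y^1_A,\;Y^2_v-\bar Y^2_A\rangle ,$$
which is unbiased for $\|\theta_v-\bar\theta_A\|^2$.

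A *membership matrix* has entries $x_{Av}\ge0$ with $\sum_Ax_{Av}=1$ for each $v$. We penalize its rows $x_A$ by
$$\operatorname{Pen}(x)=\sum_{A\in\mathcal A}\Big(\|x_A\|_\infty+\frac{\|x_A\|_1}{|A|}+\frac1D\sum_{v<n}|x_{A,v+1}-x_{Av}|\Big).$$
The first term limits the number of anchors. The second discourages a small anchor from serving many vertices, and the third fuses neighbors. We solve the linear program
$$\hat x\in\arg\min_x\ \langle c,x\rangle+2C_1\tau\operatorname{Pen}(x),\tag{2}$$
where $C_1$ is the absolute constant in Lemma 1.

### 3.2 Details of the AnchorFuse algorithm

**Rounding.** Repeatedly draw $A\in\mathcal A$ and $t\in[0,1]$ uniformly, and give the label $A$ to every unlabeled $v$ with $\hat x_{Av}>t$. The label classes form a partition $\mathcal P=\{P_1,\dots,P_m\}$.

**Merging.** Let $N_i=|P_i|$ and $a_{ij}=1/N_i+1/N_j$. With $C_2$ the absolute constant in the proof of Lemma 3, put $d_{ii}=0$ and
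$$d_{ij}=\big(\|\bar Y^3_{P_i}-\bar Y^3_{P_j}\|^2-(q-2C_2\kappa)a_{ij}\big)_+\qquad(i\ne j).$$
Solve
$$\min_{z,y}\ \sum_{i,j}N_id_{ij}z_{ij}+q\sum_jy_j\quad\text{subject to}\quad\sum_jz_{ij}=1,\quad0\le z_{ij}\le y_j.\tag{3}$$
Let $r_i=\sum_jd_{ij}z_{ij}$ and $B_i=\{j:d_{ij}\le2r_i\}$. Scan the parts in increasing order of $r_i$. If $B_i$ meets $B_l$ for an earlier leader $l$, merge $P_i$ into $P_l$. Otherwise make $i$ a leader. Call the resulting partition $\mathcal Q$.

> **Algorithm 1 (AnchorFuse).**
> 1. Order the vertices along a uniform spanning tree.
> 2. Solve (2) and round it to obtain $\mathcal P$.
> 3. Solve (3) and merge parts to obtain $\mathcal Q$.
> 4. Output the projection $\hat\theta$ of $\Pi_{\mathcal Q}Y^4$ onto the ball with center $Y^4$ and radius $\sqrt{nq}$.

### 3.3 Running Time

Both programs have size $n^{O(D)}$, and the rounding takes $O(|\mathcal A|L)$ draws in expectation. The expected running time is therefore $n^{O(D)}\mathrm{poly}(q)$. As usual, we suppress polynomial dependence on numerical precision.

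## 4. Statistical Guarantees: Oracle Property and Optimality

### 4.1 Technical Notation

The efficient rate will be
$$R^*=Kq+s+\sqrt q\,\min\{s,K\sqrt n\}.$$

In the problem $\mathrm{BPC}(N,q,k,\ell)$, one observes an $N\times q$ binary matrix. Under the null, its entries are independent fair bits. Under the alternative, a uniformly random $k\times\ell$ submatrix is overwritten with ones. We use the bipartite planted clique conjecture (see Brennan and Bresler 2020) in the following form.

**Assumption BPC.** If $N$ and $q$ are polynomially related, $k=o(\sqrt N)$ and $\ell=o(\sqrt q)$, then no randomized polynomial-time test has both error probabilities tending to zero.

### 4.2 Theoretical Results

**Oracle inequality.** The first result holds for all signals, whether or not they are piecewise constant.

**Theorem 1.** *For every connected graph, every $\theta$, and every $1\le D\le\lceil q/L\rceil$, AnchorFuse satisfies*
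$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\inf_\mu\Big\{\|\theta-\mu\|^2+qK(\mu)+(1+s(\mu))\Big(\sqrt{qL/D}+L\Big)\Big\}.$$

The choice $D=1$ gives polynomial time. The choice $D=\lceil q/L\rceil$ gives the penalty $qK+(1+s)L$ in time $e^{O(q)}\mathrm{poly}(n)$. In particular, the scalar guarantee extends efficiently to all $q=O(\log n)$.

**Minimax rates.** In higher dimension, the statistical and computational rates separate.

**Theorem 2.** *Let $G$ be connected, $K\ge2$, and $4K\le s\le n$.*

*(a) The minimax risk over $\Theta(K,s)$ is $\gtrsim Kq+s$ and $\lesssim Kq+sL$.*

*(b) Given $K$ and $s$, a polynomial-time estimator has maximum risk $\lesssim L\big(R^*+s\sqrt{\min\{K,q\}}\big)$. This is $O(LR^*)$ if $s\le\sqrt{Knq}$ or if $K$ is bounded.*

*(c) Assume BPC. Take any polynomial-time constructible sequence of instances $(G,q,K,s)$ in which $n\to\infty$ and $q$ is polynomially related to $n$. Then no polynomial-time estimator has maximum risk $o(R^*/L^3)$ over $\Theta(K,s)$.*

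The condition $s\le\sqrt{Knq}$ holds for every $s$ when $n\le Kq$. The lower bound applies to each graph, including paths, grids, expanders and complete graphs.

**Connected regions.** The hard signals for Theorem 2 are scattered across the graph. On a tree this is necessary, because $K$ connected regions cut only $K-1$ edges and Theorem 1 then leaves no gap. On other simple graphs, connectivity does not help.

**Theorem 3.** *Call a signal two-region if it takes at most two values, each on a connected set.*

*(a) Assume BPC. There are planar graphs of maximum degree three and size $\mathrm{poly}(q)$ with the following property. Over two-region signals with $O(q\log q)$ cut edges, the minimax risk is $O(q\log^2q)$, but no polynomial-time estimator has maximum risk $o(q^{3/2}/\log^2q)$.*

*(b) Let $b\ge2$ be an integer, $m=2^b$, and $s=4m(b+1)$. Consider the square grid of side $bm+3$. For all $q,D\ge1$, there is a prior $\pi$ on two-region signals with at most $s$ cut edges such that every polynomial map $f$ of degree at most $D$ satisfies*
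$$\mathbb E_0\|f(Y)\|^2+\mathbb E_{\theta\sim\pi}\mathbb E_\theta\|f(Y)-\theta\|^2\ \ge\ \frac{c\,s}{\log^4s}\sqrt{\frac qD}-\frac14 ,$$
*where $c>0$ is an absolute constant.*

Part (b) uses no conjecture. If degree is read as the exponent of the running time, as is customary, it matches the tradeoff in Theorem 1 up to logarithms.

## 5. Conclusions

An efficient estimator of a vector-valued piecewise-constant signal pays $q$ per value and about $\sqrt q$ per cut edge, until spectral projection becomes cheaper. Under BPC, the scalar guarantee of Fan and Guan therefore has no efficient extension to polynomially large dimension, and Theorem 2 gives the rate that replaces it.

Our bounds leave logarithmic gaps, and they need not match when $K$ grows and $s>\sqrt{Knq}$. That range includes the moderate-dimensional clustering regime studied by Carpentier and Verzelen (2026). We also assume Gaussian noise of known variance. Regression with few samples per vertex is a natural next case.

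## Appendix A. Proof of Theorem 1

Until the last step, we condition on the vertex order. Define
$$\operatorname{Loss}(x)=\sum_{A,v}x_{Av}\|\theta_v-\bar\theta_A\|^2.$$
For independent standard Gaussian vectors $g,g'\in\mathbb R^q$, Bernstein's inequality shows that each of $|\langle g,g'\rangle|$ and $|\|g\|^2-q|$ is $\lesssim\sqrt{qt}+t$ with probability at least $1-2e^{-t}$.

### A.1 Noise in the fractional program

**Lemma 1.** *Let $\Xi=\langle\xi^1,\xi^2\rangle$. There is an absolute constant $C_1$ such that, with probability at least $1-1/n$, every membership matrix satisfies*
$$|\langle c,x\rangle-\Xi-\operatorname{Loss}(x)|\le\tfrac12\operatorname{Loss}(x)+C_1\tau\operatorname{Pen}(x).$$

*Proof.* For an anchor $A$ and a nonempty set $B$, put $\delta_v=\theta_v-\bar\theta_A$, $\rho=|B|/|A|$, and
$$F(A,B)=\sum_{v\in B}\|\delta_v\|^2,\qquad W(A,B)=\sum_{v\in B}\big(c_{Av}-\|\delta_v\|^2-\langle\xi^1_v,\xi^2_v\rangle\big).$$
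Let $g^a_B=|B|^{-1/2}\sum_{v\in B}\xi^a_v$, which is standard Gaussian. Expanding $c_{Av}$ gives
$$\begin{aligned}W(A,B)={}&\sum_{v\in B}\langle\delta_v,\xi_v^1+\xi_v^2\rangle-|A|^{-1/2}\Big\langle\sum_{v\in B}\delta_v,\ g_A^1+g_A^2\Big\rangle\\&-\sqrt\rho\,\big(\langle g_B^1,g_A^2\rangle+\langle g_A^1,g_B^2\rangle\big)+\rho\langle g_A^1,g_A^2\rangle .\end{aligned}$$
The first two terms are centered Gaussian, with variances at most $2F$ and $2\rho F$. Each remaining inner product pairs independent vectors.

Take a union bound over the at most $n^{4D}$ pairs in which $B$ is also an anchor. With probability at least $1-1/n$, all such pairs satisfy
$$|W(A,B)|\le C\sqrt{F(1+\rho)DL}+C(1+\rho)\tau\le\tfrac12F(A,B)+C_1\tau(1+\rho).$$

Now let $B$ be any nonempty set, and let $\partial B$ be the number of consecutive pairs with exactly one member in $B$. Then $B$ consists of at most $\partial B+1$ intervals, so it is a disjoint union of at most $1+\partial B/D$ anchors. Since $W$, $F$ and $\rho$ are additive in $B$,
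$$|W(A,B)|\le\tfrac12F(A,B)+C_1\tau\Big(1+\frac{|B|}{|A|}+\frac{\partial B}D\Big).$$

Apply this to $B=\{v:x_{Av}>t\}$ and integrate over $0\le t<\|x_A\|_\infty$. The three terms in parentheses integrate to the three terms of the penalty on $x_A$. Summing over $A$ and using $\sum_Ax_{Av}=1$ proves the lemma. ∎

### A.2 Rounding

**Lemma 2.** *Rounding a membership matrix $x$ gives a partition with*
$$\mathbb E\|\theta-\Pi_{\mathcal P}\theta\|^2\le\operatorname{Loss}(x),\qquad\mathbb E|\mathcal P|\lesssim\sqrt D\operatorname{Pen}(x).$$

*Proof.* Vertex $v$ receives label $A$ with probability $x_{Av}$. The mean of a label class fits that class at least as well as $\bar\theta_A$ does, which proves the first claim.

For the second, let the draws $(A,t)$ arrive in continuous time, at rate one for each $A$. Vertex $v$ is labeled by the first arrival in $R_v=\{(A,t):t<x_{Av}\}$, a set of measure one. Put $T=\sqrt D$. The expected number of labels used by time $T$ is at most $T\sum_A\|x_A\|_\infty$.

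Charge every other used label to its leftmost vertex $v$. Either $v=1$, or $v$ is labeled after time $T$ and by a different arrival than $v-1$. Both $R_v\setminus R_{v-1}$ and $R_{v-1}\setminus R_v$ have measure
$$\eta_v=\tfrac12\sum_A|x_{Av}-x_{A,v-1}|.$$
Suppose $v$ is labeled at time $u$. The two arrivals differ only if this arrival lies in $R_v\setminus R_{v-1}$, or an earlier one lies in $R_{v-1}\setminus R_v$. This has conditional probability at most $(1+u)\eta_v$. Hence $v$ is charged with probability at most
$$\eta_v\int_T^\infty(1+u)e^{-u}\,du=\eta_v(2+T)e^{-T}.$$
The claim follows because $\sum_v\eta_v\le T^2\operatorname{Pen}(x)$, the function $T^2(2+T)e^{-T}$ is bounded, and $\operatorname{Pen}(x)\ge1$. ∎

### A.3 Merging

**Lemma 3.** *Conditionally on $\mathcal P$, with probability at least $1-1/n$, every $\mu$ satisfies*
$$\|\theta-\Pi_{\mathcal Q}\theta\|^2+q|\mathcal Q|\lesssim\|\theta-\Pi_{\mathcal P}\theta\|^2+\|\theta-\mu\|^2+qK(\mu)+\kappa|\mathcal P|.$$

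*Proof.* Write $u_i=\bar\theta_{P_i}$. For $i\ne j$, we have $\bar Y^3_{P_i}-\bar Y^3_{P_j}=u_i-u_j+\sqrt{a_{ij}}\,g$ with $g$ standard Gaussian. For a suitable absolute constant $C_2$, with probability at least $1-1/n$, all pairs satisfy
$$\big|\|\bar Y^3_{P_i}-\bar Y^3_{P_j}\|^2-qa_{ij}-\|u_i-u_j\|^2\big|\le\tfrac12\|u_i-u_j\|^2+C_2\kappa a_{ij}.$$
On this event, $d_{ij}\asymp\|u_i-u_j\|^2+\kappa a_{ij}$ for $i\ne j$. Consequently $d_{il}\lesssim d_{ij}+d_{lj}$ for all $i,j,l$.

Let $\mathrm{LP}$ be the value of (3). Markov's inequality gives $\sum_{j\in B_i}y_j\ge1/2$. The sets $B_l$ of the leaders are disjoint, so $q|\mathcal Q|\le2\,\mathrm{LP}$. If $i$ is merged into $l$, choose $j\in B_i\cap B_l$. Since $r_l\le r_i$,
$$\|u_i-u_l\|^2\lesssim d_{ij}+d_{lj}\le4r_i.$$
Thus $\|\Pi_{\mathcal P}\theta-\Pi_{\mathcal Q}\theta\|^2\lesssim\sum_iN_ir_i\le\mathrm{LP}$.

To bound $\mathrm{LP}$, group the parts according to the row of $\mu$ nearest to $u_i$. Consider a group $I$ with row $\nu$. Choose $j\in I$ with probability proportional to $N_j$, and assign all of $I$ to $j$. Then
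$$\mathbb E\sum_{i\in I}N_i\|u_i-u_j\|^2\le4\sum_{i\in I}N_i\|u_i-\nu\|^2,\qquad\mathbb E\sum_{i\in I}N_ia_{ij}=2|I|.$$
Summing over the groups gives
$$\mathrm{LP}\lesssim\|\Pi_{\mathcal P}\theta-\mu\|^2+\kappa|\mathcal P|+qK(\mu).$$
The triangle inequality completes the proof. ∎

### A.4 Details of proof for Theorem 1

Fix $\mu$, write $K=K(\mu)$ and $J=J(\mu)$, and set
$$H=\|\theta-\mu\|^2+qK+\lambda(1+J).$$
The signal $\mu$ has $J+1$ maximal constant intervals. Bundle intervals of equal value into at most $K+J/D$ anchors, and let $x^*$ assign each bundle to itself. Then
$$\operatorname{Loss}(x^*)\le\|\theta-\mu\|^2,\qquad\operatorname{Pen}(x^*)\le2K+4J/D.$$

Since $DL\le q+L$, we have $\tau\le2(q+L)$. Also $K\le J+1$ and $L\le\lambda$, so $\tau\operatorname{Pen}(x^*)\lesssim H$. On the event of Lemma 1, optimality in (2) gives
$$\tfrac12\operatorname{Loss}(\hat x)+C_1\tau\operatorname{Pen}(\hat x)\le\tfrac32\operatorname{Loss}(x^*)+3C_1\tau\operatorname{Pen}(x^*)\lesssim H.$$
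By Lemma 2 and $\kappa\sqrt D\le\tau$, the expectation of $\|\theta-\Pi_{\mathcal P}\theta\|^2+\kappa|\mathcal P|$ over the rounding is $\lesssim H$.

Let $\mathcal E$ be the intersection of the events of Lemmas 1 and 3. The pair $(\mathcal E,\mathcal Q)$ is independent of $Y^4$, so
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Pi_{\mathcal Q}Y^4-\theta\|^2\big]=\mathbb E\big[\mathbf 1_{\mathcal E}(\|\theta-\Pi_{\mathcal Q}\theta\|^2+q|\mathcal Q|)\big]\lesssim H.$$

Projection onto a ball is nonexpansive, and therefore
$$\|\hat\theta-\theta\|\le\min\{\|\Pi_{\mathcal Q}Y^4-\theta\|,\,2\sqrt{nq}\}+(\|\xi^4\|-\sqrt{nq})_+ .$$
The last term has second moment at most one, by the Gaussian Poincaré inequality. Since $\mathbb P(\mathcal E^c)\le2/n$, the event $\mathcal E^c$ contributes $O(q)$ to the risk. Averaging over the order and using (1) proves the theorem. ∎

## Appendix B. Proof of Theorem 2

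Call a vertex *light* if its incident edges have total weight at most $4$. These totals sum to $2(n-1)$, so at least $n/2$ vertices are light. A signal supported on $j$ light vertices has $s(\theta)\le4j$.

### B.1 Proof of part (a)

The upper bound is Theorem 1 with $D=\lceil q/L\rceil$.

For the lower bound, first place arbitrary vectors on $K-1$ light vertices and zero elsewhere. This subproblem has minimax risk $(K-1)q$. Next place independent uniform choices from $\{0,e_1\}$ on $\lfloor s/4\rfloor$ light vertices. Each of these vertices contributes a positive constant to the Bayes risk. Both families lie in $\Theta(K,s)$. ∎

### B.2 Proof of part (b)

Theorem 1 with $D=1$ gives risk $\lesssim Kq+sL\sqrt q$. This suffices if $K\ge q$ or $s\le K\sqrt n$.

Otherwise, take an additional independent copy $Y^0=\theta+\xi^0$. Let $P$ project onto its top $K$ right singular vectors. Let $Q$ be a rank-$K$ projector with $\theta Q=\theta$, and let $U$ project onto the column space of $\theta$. Expanding $\|Y^0P\|^2\ge\|Y^0Q\|^2$ and using $\operatorname{tr}(P-Q)=0$ gives
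$$\|\theta(I-P)\|^2\le2\|\theta(I-P)\|\,\|U\xi^0\|+2K\|\xi^{0\top}\xi^0-nI\|_{\rm op}.$$
We have $\mathbb E\|U\xi^0\|^2\le Kq$ and $\mathbb E\|\xi^{0\top}\xi^0-nI\|_{\rm op}\lesssim\sqrt{nq}+q$ (Vershynin 2018, Theorem 4.7.1). Hence
$$\mathbb E\|\theta(I-P)\|^2\lesssim Kq+K\sqrt{nq}.$$

Now run AnchorFuse with $D=1$ on the other copies, projected onto the $K$-dimensional range of $P$. Projection increases neither $K(\theta)$ nor $s(\theta)$, so the risk for $\theta P$ is $\lesssim K^2+sL\sqrt K$. Adding the two errors proves the bound.

Finally, if $s\le\sqrt{Knq}$, then $s\sqrt{\min\{K,q\}}\le\min\{s\sqrt q,K\sqrt{nq}\}\le R^*$. If $K$ is bounded, the same term is $O(s)$. ∎

### B.3 Proof of part (c)

Suppose a polynomial-time estimator has maximum risk $o(R^*/L^3)$. By part (a), $Kq+s=o(R^*)$, so the last term of $R^*$ dominates. Set
$$N=\lfloor n/4\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac s{4K},\frac{\sqrt n}L\Big\}\Big\rfloor,\qquad\ell=\lfloor\sqrt q/L\rfloor.$$
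We construct a test for $\mathrm{BPC}(N,q,k,\ell)$.

**Step 1: Gaussian entries.** This step follows the approach of Ma and Wu (2015). Let $t=\sqrt{8\log(nq)}$ and $\gamma=1/(2t)$. Let $\nu_1$ be $\mathcal N(\gamma,1)$ conditioned on $(-\infty,t]$. Its density relative to $\mathcal N(0,1)$ is at most $e^{1/2}(1+o(1))<2$. Thus $\nu_0=2\mathcal N(0,1)-\nu_1$ is a probability law, and both laws can be sampled by rejection.

Replace each bit $a$ by an independent draw from $\nu_a$. A fair bit becomes exactly standard normal, and $\nu_1$ is within $(nq)^{-2}$ of $\mathcal N(\gamma,1)$ in total variation. Under the alternative, up to total variation $o(1)$, we therefore have $k$ rows with mean $\gamma\mathbf 1_T$, where $T$ is a uniform $\ell$-set. All other rows have mean zero.

**Step 2: Embedding.** Append $K-2$ further groups of $k$ Gaussian rows. Each group has mean $\gamma\mathbf 1_{T'}$ for its own independent uniform $\ell$-set $T'$. There are now at most $n/2$ rows. Place them on the light vertices by a uniformly random injection, and give the remaining vertices pure noise.

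Clone the result into two independent observations $Y,Y'$ with common mean $\theta$. Under the alternative, $\theta\in\Theta(K,s)$, and it has $(K-1)k$ nonzero rows. Each has squared norm
$$\Delta^2=\ell\gamma^2/2\asymp\sqrt q/L^2.$$
In particular, $(K-1)k\Delta^2\gtrsim R^*/L^3$.

**Step 3: Testing.** Compute $\hat\theta$ from $Y$. Reject the null if
$$\langle\hat\theta_v/\|\hat\theta_v\|,\;Y'_v\rangle>2\sqrt L$$
for some vertex $v$ that carries one of the $N$ original rows and has $\hat\theta_v\ne0$. Under the null, each statistic is standard normal given $Y$, so the rejection probability is at most $1/n$.

Under the alternative, the $K-1$ groups are exchangeable. Let $v$ be a uniform vertex of the original planted group. Then
$$\mathbb E\|\hat\theta_v-\theta_v\|^2\le\frac{\mathbb E\|\hat\theta-\theta\|^2}{(K-1)k}=o(\Delta^2).$$
With probability $1-o(1)$, we have $\|\hat\theta_v-\theta_v\|\le\Delta/2$. The statistic at $v$ then has conditional mean at least $\Delta/3$ and variance one. Since $\Delta/\sqrt L\to\infty$, the test rejects with probability $1-o(1)$. This contradicts BPC. ∎

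## Appendix C. Proof of Theorem 3

### C.1 Proof of part (a)

Choose $N=2^b\in[q^3,2q^3)$. Take two complete binary trees with $N$ leaves each, and join corresponding leaves by paths with $N$ internal vertices. This graph is planar and has maximum degree three.

Start from $\mathrm{BPC}(N,q,k,\ell)$ with $k=q$ and $\ell=\lfloor\sqrt q/\log q\rfloor$. Apply Step 1 of Appendix B.3 and clone the result into $Z,Z'\in\mathbb R^{N\times q}$. Planted rows have a common mean $u$ with $\|u\|^2\asymp\sqrt q/\log^2q$. Clone row $i$ of $Z$ into $N$ observations, and place them on the internal vertices of path $i$. Give the tree vertices pure noise.

Under the alternative, let $S$ consist of the internal vertices of the planted paths, together with their leaves in the first tree and all ancestors of those leaves. The set $S$ is connected. Its complement is also connected, because every remaining vertex of the first tree reaches the second tree through an unplanted path. At most $q(b+1)$ edges are cut.

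Let $\theta$ equal $u/\sqrt N$ on $S$ and zero elsewhere. Our data have mean $\theta$ except on at most $q(b+1)$ tree vertices. The squared discrepancy is at most $q(b+1)\|u\|^2/N=o(1)$. Hence the data are within total variation $o(1)$ of the model with mean $\theta$.

Suppose an estimator has maximum risk $o(q^{3/2}/\log^2q)=o(k\|u\|^2)$. Sum its output over the internal vertices of each path and divide by $\sqrt N$. This map is a contraction, so a uniformly chosen planted row is estimated within $\|u\|/2$ with probability $1-o(1)$. The test in Step 3 of Appendix B.3, applied with $Z'$, then contradicts BPC. The minimax upper bound follows from Theorem 1. ∎

### C.2 An unpredictable region

Index the columns of the grid from $0$, and its rows from $-1$ to $bm+1$.

**Lemma 4.** *There is a random connected set $S$ with connected complement and $m\le|S|\le m(b+1)$ such that, for an independent copy $S'$ and all integers $p\ge1$,*
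$$\mathbb E|S\cap S'|^p\le p!\,\Lambda^p,\qquad\text{where }\Lambda\lesssim b^3.$$

*Proof.* To each dyadic block $I\subset\{0,\dots,m-1\}$ of length $1,2,\dots,m/2$, attach an independent uniform variable $U_I\in[0,1]$. For $0\le t\le m$, define
$$h(t)=\sum_IU_I\,|I\cap[0,t)|.$$
The increments of $h$ lie in $[0,b]$. In each column $t<m$, let $S$ contain the rows from $\lfloor h(t)\rfloor$ to $\lfloor h(t+1)\rfloor$. This set is connected and has the stated size. Every other vertex is joined vertically to the top or bottom row, and column $m$ joins those two rows. So the complement is connected.

The sets $S$ and $S'$ can meet in column $t$ only on the event $E_t=\{|h(t)-h'(t)|\le b+1\}$. For $t<t'<m$, the interval $[t,t')$ contains a dyadic block $I$ with $|I|\ge(t'-t)/4$. The variable $U_I$ does not affect $h(0),\dots,h(t)$, and it enters $h(t')$ with coefficient $|I|$. Therefore
$$\mathbb P\big(E_{t'}\mid h(0),\dots,h(t),\,h'\big)\le\frac{8(b+1)}{t'-t}.$$

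Put $\Lambda_0=1+8(b+1)\sum_{j=1}^{m}1/j\lesssim b^2$. Summing successively over $t_p,\dots,t_1$ gives
$$\mathbb E\Big(\sum_{t<m}\mathbf 1_{E_t}\Big)^p\le p!\sum_{t_1\le\dots\le t_p}\mathbb P(E_{t_1}\cap\dots\cap E_{t_p})\le p!\,\Lambda_0^p.$$
Each column contains at most $b+1$ vertices of $S$, so we may take $\Lambda=(b+1)\Lambda_0$. ∎

### C.3 Details of proof for part (b)

We combine the Hermite calculation of Kunisky et al. (2019) with a constrained-risk argument in the manner of Brown and Low (1996).

Draw $S$ as in Lemma 4 and, independently, $u$ uniformly from $\{\pm q^{-1/2}\}^q$. Let $\theta$ equal $\Delta u$ on $S$ and zero elsewhere, where
$$\Delta^2=\frac1{4\Lambda}\sqrt{\frac q{D+1}}.$$
This defines the prior $\pi$. Its signals are two-region, cut at most $4|S|\le s$ edges, and satisfy $\|\theta\|^2\ge m\Delta^2$.

The orthonormal Hermite polynomials satisfy $\mathbb E_\theta H_\alpha(Y)=\theta^\alpha/\sqrt{\alpha!}$. Expand each entry of $f$ in this basis, and write $R_0=\mathbb E_0\|f\|^2$. The Cauchy–Schwarz inequality gives $\mathbb E_\pi\mathbb E_\theta\langle f,\theta\rangle\le\sqrt{R_0\Gamma}$, where
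$$\Gamma=\sum_{|\alpha|\le D}\frac{\|\mathbb E_\pi[\theta\,\theta^\alpha]\|^2}{\alpha!}=\sum_{p=1}^{D+1}\frac{\mathbb E\langle\theta,\theta'\rangle^p}{(p-1)!}$$
and $\theta'$ is an independent draw from $\pi$.

We have $\langle\theta,\theta'\rangle=\Delta^2|S\cap S'|\langle u,u'\rangle$. The odd moments of $\langle u,u'\rangle$ vanish, and its moment of even order $p$ is at most $(p/q)^{p/2}$. Lemma 4 therefore yields
$$\Gamma\le\sum_{p=2}^{D+1}p\Big(\Delta^2\Lambda\sqrt{p/q}\Big)^p\le\sum_{p\ge2}p\,4^{-p}<\frac14.$$
It follows that
$$\mathbb E_\pi\mathbb E_\theta\|f-\theta\|^2\ge m\Delta^2-\sqrt{R_0}\ge m\Delta^2-R_0-\tfrac14.$$
Since $m\Delta^2\gtrsim s\sqrt{q/D}/b^4$ and $b\asymp\log s$, the proof is complete. ∎
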